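# A Short Proof of the Variance Lower Bound for Off-policy Value Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** How small can the variance of an unbiased off-policy value estimator be? Jiang and Li (2016) answered this question for tree MDPs by computing a constrained Cramér-Rao bound, which their doubly robust estimator attains when supplied with the true Q-function. The result has since been rederived through semiparametric efficiency theory. We give an elementary proof in two steps. Making one transition deterministic shows that unbiasedness dictates how an estimator's conditional mean changes at that transition. Adding up the squares of these changes gives the bound, together with an exact expression for the excess variance. No Fisher information, score function or tangent space is involved. A few more lines cover arbitrary estimators on $n$ trajectories and MDPs with a DAG structure.

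## 1. Introduction

In *off-policy value evaluation*, trajectories generated by one policy are used to estimate the expected return of another. Importance sampling does this without bias, but its variance can be exponential in the horizon. Jiang and Li (2016) determined how much of that variance is avoidable. Their doubly robust (DR) estimator can remove the part caused by random actions, and their lower bound shows that, on tree MDPs, no unbiased estimator can remove the part caused by random transitions. This lower bound is our subject.

The bound has been reached along two routes. The first computes the Fisher information matrix of all transition probabilities and inverts it under the normalization constraints. The second differentiates the value along submodels, represents the derivative as an inner product with the score, and checks that the representing function lies in the tangent space. Both routes analyze the statistical model first, and then apply a general information bound to say something about estimators.

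We work with the estimator from the start. The paper makes three contributions:

1. A self-contained two-step proof of the lower bound, using only conditional expectations.
2. An identity, produced by the same two steps, for the amount by which any unbiased single-trajectory estimator exceeds the bound.
3. Short extensions to $n$ trajectories, to locally unbiased estimators and to DAG MDPs, so that nothing in the Cramér-Rao conclusion is lost.

The bounds are due to Jiang and Li, and we keep their theorem numbers. For completeness we also prove their variance formula for DR, which the lower bound does not use.

## 2. Related Work

Jiang and Li (2016) start from the constrained Cramér-Rao bound of Moore (2010). They compute a dense Fisher matrix, make it diagonal by adding terms that vanish on the null space of the constraints, and invert the resulting multinomial blocks. Bibaut et al. (2019) and Kallus and Uehara (2020) obtain the bound as the variance of an efficient influence function. Their results also cover continuous spaces and asymptotic efficiency, which we do not address. For discrete data, influence functions can be found quickly by differentiating the target toward a point mass (Hines et al., 2022; Kennedy, 2022). Our modification of the MDP is related to that device. We apply it to a single transition, where its effect is exact, and we apply it to the estimator as well as the target. This makes an information inequality unnecessary.

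The closest work in spirit is that of Zinkevich et al. (2006). For on-policy evaluation with partly known dynamics, they describe all unbiased estimators and identify the one with least variance. Thomas and Brunskill (2016) observed that DR is the off-policy form of their advantage sum estimator. The idea that unbiasedness leaves freedom only in the known part of the dynamics thus goes back at least to that work, and in asymptotic form to Robins et al. (1994). Our proof does not rely on either characterization.

Two other ingredients are classical. Eqn. (5) below is a one-transition case of the identity behind the simulation lemma (Kearns and Singh, 2002). The reduction from $n$ trajectories to one combines a comparison of polynomial coefficients, as in Halmos (1946), with the projection of Hoeffding (1948) and Hájek (1968). We prove what we need from each.

## 3. Background

### 3.1 Markov Decision Processes

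An MDP with initial distribution $\mu$ and transition function $P$, run under a policy $\pi$ for $H$ steps, generates a trajectory $\tau$ by
$$s_1\sim\mu,\qquad a_t\sim\pi(\cdot\mid s_t),\qquad s_{t+1}\sim P(\cdot\mid s_t,a_t).$$
The return is $\sum_{t=1}^H\gamma^{t-1}r_t$, where the rewards $r_t$ are bounded. We write $x_t=(s_t,a_t)$. To treat the initial state as the outcome of a transition, we set $x_0=\emptyset$ and $P(\cdot\mid\emptyset)=\mu$.

### 3.2 Off-policy Value Evaluation

The data are $n$ independent trajectories from a behavior policy $\pi_0$. The quantity to estimate is the expected return $v$ of a target policy $\pi_1$. Both policies are fixed and known, and $\pi_0(a\mid s)>0$ whenever $\pi_1(a\mid s)>0$.

An *estimator* $T$ is any real function of the data. It is *unbiased* over a class of MDPs if its mean is $v$ in every MDP of the class. Randomized estimators need no separate treatment, because averaging out the randomization preserves the mean and cannot increase the variance.

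**Notation.** $V$ and $Q$ are the value functions of $\pi_1$, with the time index suppressed and $Q(\emptyset)=v$. The importance ratios are $\rho_t=\pi_1(a_t\mid s_t)/\pi_0(a_t\mid s_t)$ and $\rho_{1:t}=\rho_1\cdots\rho_t$, with $\rho_{1:0}=1$. Under $\pi_k$, the probability of a trajectory is $P_k(\tau)$ and the probability of visiting $x$ is $P_k(x)$, with $P_k(\emptyset)=1$. Expectations $\mathbb E$ and variances $\mathbb V$ are under $\pi_0$ unless a superscript names the policy. The symbols $\mathbb E_t$ and $\mathbb V_t$ condition on $x_1,\dots,x_{t-1}$.

### 3.3 The Doubly Robust Estimator

Fix a bounded function $\widehat Q$, and let $\widehat V(s)=\sum_a\pi_1(a\mid s)\widehat Q(s,a)$ and $\Delta=\widehat Q-Q$. The DR estimate from one trajectory is $Y_1$, where $Y_{H+1}=0$ and
$$Y_t=\widehat V(s_t)+\rho_t\big(r_t+\gamma Y_{t+1}-\widehat Q(x_t)\big).\tag{1}$$
As in Jiang and Li's analysis, $r_t$ is assumed independent of the later steps given $x_t$, for $t<H$.

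**Theorem 1.** *$Y_1$ is unbiased, and for $t=1,\dots,H$,*
$$\mathbb V_t[Y_t]=\mathbb V_t[V(s_t)]+\mathbb E_t\big[\mathbb V_t[\rho_t\Delta(x_t)\mid s_t]\big]+\mathbb E_t\big[\rho_t^2\,\mathbb V_{t+1}[r_t]\big]+\mathbb E_t\big[\gamma^2\rho_t^2\,\mathbb V_{t+1}[Y_{t+1}]\big].\tag{2}$$

The proof is a routine use of the law of total variance and appears in Appendix A.

## 4. Hardness of Off-policy Value Evaluation

We begin with the class of problems in which nothing is assumed about how the future depends on the past.

**Definition 1.** In a *discrete tree MDP*:

- Observations and actions range over finite or countable sets, and the state is the whole history, $s_t=o_1a_1\cdots a_{t-1}o_t$.
- Taking action $a$ in state $s$ leads to a state of the form $sao$.
- $\gamma=1$, and the only reward is $r_H=R(s_{H+1})$ for a fixed function $R$.

The unknowns are the distributions $P(\cdot\mid x)$, including $\mu$. We credit the reward to the final state by setting $V(s_{H+1})=R(s_{H+1})$, so that
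$$Q(x_{t-1})=\mathbb E_t[V(s_t)]\qquad\text{for } t=1,\dots,H+1.$$

**Theorem 2.** *Let $T$ be an estimator on $n$ trajectories that is unbiased over discrete tree MDPs. In every such MDP, $\mathbb V[T]\ge B/n$, where*
$$B=\sum_{t=1}^{H+1}\mathbb E\Big[\rho_{1:t-1}^2\,\mathbb V_t[V(s_t)]\Big].\tag{3}$$
*When $n=1$ and $\mathbb V[T]$ is finite,*
$$\mathbb V[T]=B+\sum_{t=1}^H\mathbb E\Big[\big(\mathbb E[T\mid s_t,a_t]-\mathbb E[T\mid s_t]\big)^2\Big].\tag{4}$$

Jiang and Li state the inequality per trajectory, which is the case $n=1$.

**Observation 1.** *In a discrete tree MDP, DR with $\widehat Q=Q$ has variance $B$.*

*Proof of Observation 1.* Expanding Eqn. (1) gives $Y_1-v=\sum_{t=1}^{H+1}\rho_{1:t-1}\big(V(s_t)-Q(x_{t-1})\big)$. Each term has mean zero given the earlier ones, so the second moments add, and their sum is $B$. ∎

**Implication.** By Eqn. (4), the transitions contribute the same variance $B$ to every unbiased single-trajectory estimator. Such estimators can differ only in what the actions contribute, and DR with the true Q-function reduces that part to zero. Its average over $n$ trajectories attains $B/n$.

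**Relaxed Case.** When different histories may lead to the same state, the proof below needs one additional use of Jensen's inequality. Appendix B gives the details.

**Proof of Theorem 2.** Fix an MDP $M$, and assume that $\mathbb V[T]<\infty$ in $M$, since otherwise there is nothing to prove. Steps 1 and 2 prove the theorem for $n=1$. Step 3 reduces general $n$ to that case.

**1) Force one transition.** Choose $x$ with $P_0(x)>0$ and a next state $y$ with $P(y\mid x)>0$. Let $M'$ be the same as $M$, except that $x$ always leads to $y$. Primes denote quantities in $M'$.

Under either policy, trajectories that avoid $x$ keep their probabilities. Those that go from $x$ to $y$ have their probabilities divided by $P(y\mid x)$, and the other trajectories through $x$ disappear. Hence, for any integrable function $f$ of the trajectory,
$$\mathbb E'^{\,\pi_k}[f]-\mathbb E^{\pi_k}[f]=P_k(x)\big(\mathbb E^{\pi_k}[f\mid x,y]-\mathbb E^{\pi_k}[f\mid x]\big),\tag{5}$$
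where the right side is zero if $P_k(x)=0$. Since $T$ is unbiased in both MDPs,
$$\mathbb E'[T]-\mathbb E[T]=v'-v.\tag{6}$$
Apply Eqn. (5) to the left side with $f=T$ and $k=0$, and to the right side with $f=R(s_{H+1})$ and $k=1$. Dividing by $P_0(x)$ gives
$$\mathbb E[T\mid x,y]-\mathbb E[T\mid x]=\frac{P_1(x)}{P_0(x)}\big(V(y)-Q(x)\big).\tag{7}$$

**2) Add the squares.** Reveal $s_1,a_1,\dots,a_H,s_{H+1}$ one at a time. Let $\delta_t$ be the change in the conditional mean of $T$ when $s_t$ is revealed, and $\alpha_t$ the change when $a_t$ is revealed. These changes sum to $T-\mathbb E[T]$, and each has mean zero given everything revealed before it. They are therefore orthogonal, and
$$\mathbb V[T]=\sum_{t=1}^{H+1}\mathbb E[\delta_t^2]+\sum_{t=1}^{H}\mathbb E[\alpha_t^2].\tag{8}$$
In a tree, $x_{t-1}$ records the entire past, and the transition probabilities cancel in the ratio $P_1(x_{t-1})/P_0(x_{t-1})=\rho_{1:t-1}$. So Eqn. (7) says that, almost surely,
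$$\delta_t=\rho_{1:t-1}\big(V(s_t)-\mathbb E_t[V(s_t)]\big).$$
The first sum in Eqn. (8) is thus $B$, which proves Eqn. (4) and the bound for $n=1$.

**3) Reduce $n$ trajectories to one.** Steps 1 and 2 used unbiasedness only through Eqn. (6). It therefore suffices to find a function $G$ of one trajectory that satisfies Eqn. (6) for every $(x,y)$ and has $\mathbb V[G]\le n\,\mathbb V[T]$. With expectations taken in $M$, define
$$g_i(\tau)=\mathbb E[T\mid\tau_i=\tau],\qquad G(\tau)=\sum_{i=1}^n g_i(\tau).$$

Given $(x,y)$, let $M_\epsilon$ use the transition of $M'$ at $x$ with probability $\epsilon$, and that of $M$ otherwise. A trajectory visits $x$ at most once, so its law in $M_\epsilon$ under $\pi_k$ is $P_k+\epsilon(P_k'-P_k)$. Unbiasedness in $M_\epsilon$ states that, for $0\le\epsilon\le1$,
$$\sum_{\tau_1,\dots,\tau_n}T(\tau_1,\dots,\tau_n)\prod_{i=1}^n\Big(P_0(\tau_i)+\epsilon\big(P_0'(\tau_i)-P_0(\tau_i)\big)\Big)=v+\epsilon(v'-v).\tag{9}$$
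Both sides are polynomials in $\epsilon$; all sums converge absolutely because $P_0'\le P_0/P(y\mid x)$. Equating the coefficients of $\epsilon$ gives $\mathbb E'[G]-\mathbb E[G]=v'-v$, which is Eqn. (6) for $G$.

The variables $g_i(\tau_i)-v$ are independent and centered. They are orthogonal to the remainder $T-v-\sum_i(g_i(\tau_i)-v)$, because the remainder has mean zero given any single $\tau_i$. Hence $\sum_i\mathbb V[g_i]\le\mathbb V[T]$, and Cauchy-Schwarz gives
$$B\le\mathbb V[G]\le n\sum_{i=1}^n\mathbb V[g_i]\le n\,\mathbb V[T].\qquad∎$$

**Remark.** Step 3 is also valid for $n=1$, and it needs Eqn. (9) only up to an error $o(\epsilon)$ as $\epsilon\downarrow0$. The theorem therefore holds for estimators that are only *locally unbiased* at $M$, meaning that the bias vanishes there to first order. This is the hypothesis of the Cramér-Rao bound. Since $M_\epsilon$ has the same support as $M$ for $\epsilon<1$, the class need not contain any deterministic transitions. Boundedness of $R$ was used only to make the values exist. An integrable return under $\pi_1$ is enough, provided terms with importance ratio zero are read as zero.

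## 5. Conclusions

The lower bound of Jiang and Li follows from two facts. Unbiasedness fixes the change in an estimator's conditional mean at every transition, and these changes are orthogonal. The same argument identifies the excess variance and extends to several trajectories and to DAG MDPs. It relies on each state-action pair being visited at most once per trajectory, so MDPs with cycles fall outside its present scope.

## Appendix A. Proof of Theorem 1

We show by backward induction that $\mathbb E_t[Y_t\mid s_t]=V(s_t)$. We have $\mathbb E_{t+1}[r_t+\gamma Y_{t+1}]=Q(x_t)$, directly when $t=H$ and by the induction hypothesis when $t<H$. Eqn. (1) then gives
$$\mathbb E_{t+1}[Y_t]=\widehat V(s_t)-\rho_t\Delta(x_t).$$
Averaging over $a_t\sim\pi_0(\cdot\mid s_t)$ yields $\widehat V(s_t)-\big(\widehat V(s_t)-V(s_t)\big)=V(s_t)$. This completes the induction, and the case $t=1$ shows that $Y_1$ is unbiased.

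Now apply the law of total variance, conditioning first on $s_t$ and then on $a_t$:
$$\mathbb V_t[Y_t]=\mathbb V_t[V(s_t)]+\mathbb E_t\big[\mathbb V_t[\rho_t\Delta(x_t)\mid s_t]\big]+\mathbb E_t\big[\rho_t^2\,\mathbb V_{t+1}[r_t+\gamma Y_{t+1}]\big].$$
Since $r_t$ and $Y_{t+1}$ are conditionally independent, the last term splits into the last two terms of Eqn. (2). ∎

## Appendix B. Lower Bound for Discrete DAG MDPs

**Definition 2.** A *discrete DAG MDP* has finite or countable state and action sets, and its states are divided into disjoint layers, with $s_t$ in layer $t$. As before, $\gamma=1$, the only reward is $R(s_{H+1})$, and the unknowns are the distributions $P(\cdot\mid x)$.

**Theorem 3.** *Let $T$ be an estimator on $n$ trajectories that is unbiased over discrete DAG MDPs. In every such MDP,*
$$\mathbb V[T]\ge\frac1n\sum_{t=1}^{H+1}\mathbb E\left[\frac{P_1(x_{t-1})^2}{P_0(x_{t-1})^2}\,\mathbb V_t[V(s_t)]\right].$$

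*Proof.* Steps 1 and 3 of the proof of Theorem 2 require only that a trajectory visit $x$ at most once, so they apply unchanged. We may therefore take $T$ to be a square-integrable function of one trajectory that satisfies Eqn. (7). Eqn. (8) also holds as before, with $\delta_t=\mathbb E_t[T\mid s_t]-\mathbb E_t[T]$.

The variable $\mathbb E_t[T]$ is a function of $x_1,\dots,x_{t-1}$, so by the Markov property it is independent of $s_t$ given $x_{t-1}$. The tower rule and Eqn. (7) give
$$\mathbb E[\delta_t\mid x_{t-1},s_t]=\mathbb E[T\mid x_{t-1},s_t]-\mathbb E[T\mid x_{t-1}]=\frac{P_1(x_{t-1})}{P_0(x_{t-1})}\big(V(s_t)-\mathbb E_t[V(s_t)]\big).$$
By Jensen's inequality, $\mathbb E[\delta_t^2]$ is at least the second moment of the right side. Summing over $t$ in Eqn. (8) proves the theorem. ∎

The remark after Theorem 2 applies here as well, so local unbiasedness among MDPs with the same transition graph is sufficient.
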